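\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\bfd}{\mathbf{d}}
\newcommand{\bfl}{\mathbf{l}}
\newcommand{\bfL}{\mathbf{L}}
\newcommand{\bfs}{\mathbf{s}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\scrN}{\mathscr{N}}
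\newcommand{\scrH}{\mathscr{H}}
\newcommand{\fr}{\mathfrak{r}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dx}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{Lower error bounds for the training of\\ artificial neural networks via random initializations\\ and arbitrarily many gradient steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The available overall error estimates for training a fixed neural network architecture with $\bfd$ parameters from $K$ random initializations decay no faster than $K^{-1/\bfd}$, the rate of blind guessing, and they do not improve with the number of gradient steps. We prove that, in the worst case over Lipschitz target functions, gradient descent on the true risk is essentially this slow. For deep ReLU networks whose first hidden layer is at most half as wide as the input, and for a class of smooth rotation invariant input distributions, infinitely many steps with arbitrary learning rates leave an optimization error of order at least $K^{-3/(2\bfs)}$. Here $\bfs$ is comparable to the number of first-layer weights, and $\bfs/\bfd$ can be arbitrarily close to one. For shallow networks, small learning rates, and bounded iterates we obtain the rate $K^{-\Theta(1/\bfd)}$ at every width, already for uniform inputs on the two-dimensional sphere. The results use neither gradient noise nor complexity-theoretic hypotheses.
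\end{abstract}

\tableofcontents

\section{Introduction}

Gradient descent (GD) methods train deep neural networks (DNNs) very reliably in practice. The mathematical guarantees for these methods, on the other hand, are very weak unless the network is allowed to grow with the desired accuracy. It is natural to ask whether this weakness lies in the proofs or in the methods.

We study this question for supervised learning. One is given an input distribution $\mu$ on $\R^d$ and a family of DNNs $\scrN_\theta$, $\theta\in\R^\bfd$, and one wants to approximate a target function $\cE$ by making the risk $\int|\scrN_\theta-\cE|^2\,\dx\mu$ small. The overall error consists of an \emph{approximation error}, a \emph{generalization error}, and an \emph{optimization error} (cf., e.g., \cite{BJK,CS}). Beck, Jentzen, \& Kuckuck \cite{BJK}, Jentzen \& Welti \cite{JW}, and Jentzen \& Riekert \cite{JR} estimate all three parts for methods which are started $K$ times at random and perform $N$ gradient steps in each run. For an architecture $\bfl$ of depth $\bfL$, the bound for the optimization error in \cite[Theorem 1.1]{JR} is a multiple of
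\begin{equation}\label{eq:JR}
K^{-(2\bfL)^{-1}(\|\bfl\|_\infty+1)^{-2}}.
\end{equation}
It stems solely from the chance that some initialization is already close to a good parameter vector. This is why the exponent is so small and why $N$ does not appear. The dependence of the optimization error on $N$ is singled out in \cite{JR} as a major open problem.

In this article we show, for large classes of architectures, that the worst-case optimization error of GD does not tend to zero as $N\to\infty$, and that its exponent in $K$ remains inversely proportional to the number of parameters even if $N=\infty$. The following theorem presents our findings in a particular situation.

\begin{theorem}\label{theo:intro}
There is a universal constant $\kappa_0>0$ with the following property. Let $d,\bfL\in\N$, $c\in[1,\infty)$, $\bfl=(\bfl_0,\ldots,\bfl_\bfL)\in\N^{\bfL+1}$ satisfy $\bfL\ge2$, $\bfl_0=d$, $\bfl_\bfL=1$, and $3\le\bfl_1\le d/2$, let
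\begin{equation}\label{eq:dqs}
\bfd=\sum_{i=1}^{\bfL}\bfl_i(\bfl_{i-1}+1),\quad
q=\max\Bigl\{\bigl\lfloor\tfrac{\bfl_1}{3}\bigr\rfloor,\min\bigl\{\bfl_1,\bigl\lfloor\tfrac{\bfl_2}{3}\bigr\rfloor\bigr\}\Bigr\},\quad
\bfs=\sum_{i=0}^{q-1}(d-\bfl_1-i),
\end{equation}
and let $\scrN_\theta\colon\R^d\to[0,1]$, $\theta\in\R^\bfd$, be the rectified clipped DNNs with architecture $\bfl$. Let $\mu$ be a rotation invariant probability measure on $\R^d$ whose density is a Schwartz function with Fourier transform supported in the unit ball, let $\varrho>0$ be the value at zero of its one-dimensional marginal density, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. For every $1$-Lipschitz $\cE\colon\R^d\to[0,1]$ let $\cA_2(\cE)=\inf_{\theta\in[-c,c]^\bfd}\|\scrN_\theta-\cE\|$ and let $\cG_\cE$ be the backpropagation gradient of $\theta\mapsto\|\scrN_\theta-\cE\|^2$ (cf.\ Definition~\ref{def:dnn}). Let $\Theta_{k,0}$, $k\in\N$, be independent and uniformly distributed on $[-c,c]^\bfd$. Then
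\begin{enumerate}[(i)]
\item there exists $C\in\R$ such that for all $K\in\N$ and all $1$-Lipschitz $\cE\colon\R^d\to[0,1]$ we have
\begin{equation}\label{eq:upper}
\E\Bigl[\min_{k\le K}\|\scrN_{\Theta_{k,0}}-\cE\|\Bigr]\le\cA_2(\cE)+C K^{-1/\bfd},
\end{equation}
\item for every $K\in\N$ there exists a $1$-Lipschitz $\cE\colon\R^d\to[0,1]$ such that, for all learning rates $\gamma_{k,n}\in\R$, the iterates $\Theta_{k,n}=\Theta_{k,n-1}-\gamma_{k,n}\cG_\cE(\Theta_{k,n-1})$ satisfy
\begin{equation}\label{eq:lower}
\E\Bigl[\min_{k\le K}\,\inf_{n\in\N_0}\|\scrN_{\Theta_{k,n}}-\cE\|\Bigr]\ge2\cA_2(\cE)+\kappa_0\,\varrho^{1/2}q^{-4}K^{-3/(2\bfs)}.
\end{equation}
\end{enumerate}
\end{theorem}

Item (i) is the familiar estimate for guessing, which we recall in Proposition~\ref{prop:guess}. Item (ii) follows from Theorem~\ref{theo:deep} below (applied with $A=4$ and $r=2$), the first main result of this article.

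Let us explain the content of \eqref{eq:lower}. Its left-hand side is generous to the algorithm: the gradients are exact, the runs are infinitely long, the learning rates may be tuned to the target, and the best iterate is selected with knowledge of the true error. We always have $\bfs\ge d\,\bfl_1/20$. Hence the exponents in \eqref{eq:upper} and \eqref{eq:lower} have the same order whenever the first layer contains a fixed fraction of the parameters. For $\bfl=(2w,w,\ldots,w,1)$ we get $3/(2\bfs)\le60/\|\bfl\|_\infty^2$, which is the same dependence on the width as in \eqref{eq:JR}. If the hidden layers are fixed, $\bfl_2\ge3\bfl_1$, and $d\to\infty$, then $\bfs/\bfd\to1$. In this case \emph{infinitely many gradient steps improve the exponent of blind guessing at most by a factor $3/2+o(1)$}. The estimate is also not merely asymptotic. One can have $\varrho\ge1/(16\sqrt d)$ (cf.\ Lemma~\ref{lem:marginal}), and then $2^{\bfs}$ initializations still leave an optimization error which is only polynomially small in $d$.

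Theorem~\ref{theo:deep} allows arbitrary distributions of the initializations, covers methods with momentum and weight decay, and contains a version in which the approximation error is measured in the uniform norm, as in \cite{JR}. Corollary~\ref{cor:sphere} treats bias-free DNNs with uniform inputs on the sphere. The second main result, Theorem~\ref{theo:shallow}, removes every relation between width and dimension for shallow networks. It applies already for $d=3$, so the slow rate is not a disguised curse of dimensionality. Finally, Theorem~\ref{theo:oracle} and Proposition~\ref{prop:N} show that, in the situation of Theorem~\ref{theo:intro}, the best exponent in $N$ which \emph{any} first-order method can achieve is of order $1/d$.

Earlier lower bounds are of different kinds. Arguments based on statistical queries, on the concentration of gradients, or on equivariance (cf., e.g., \cite{AB,Shamir,VW}) work with inexact gradients and bound the number of steps. By Proposition~\ref{prop:N}, an argument which only counts the total number of evaluations of the risk cannot give more than $\eps^{-O(d)}$ for accuracy $\eps$, whereas \eqref{eq:lower} gives $\eps^{-\Omega(d\,\bfl_1)}$ complete runs. For the same reason the classical black-box bounds for general non-convex objectives \cite{NY} do not transfer to risks of DNNs. Results on spurious local minima and non-convergence (cf., e.g., \cite{CJR,DJR,SS}) allow arbitrarily many steps but do not determine a rate in $K$. Hardness results (cf., e.g., \cite{FH,GKMR}) concern all algorithms but depend on unproved hypotheses. Positive results with fast rates (cf., e.g., \cite{JWYZ,ZWLYZ}) let the width grow with the accuracy. To the best of our knowledge, no unconditional lower bound with an exponent proportional to the number of parameters has been available.

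The idea of the proofs is as follows. The target is a sum of $q$ narrow ridges in random directions. Each ridge is modified slightly so that it has no influence at all on the training until the first layer points almost in its direction. GD can explore only a thin set of directions, either for reasons of symmetry or because its paths have bounded length. Each ridge therefore requires its own stroke of luck, and since a restart discards all earlier luck, the $q$ probabilities multiply. The Fourier argument behind the first step is due to Eldan \& Shamir \cite{ES}, and Shamir \cite{Shamir} used a related argument against gradient methods. The length bound goes back to Kurdyka \cite{Kurdyka}.

We also point out what is not claimed. The target depends on $K$, as is usual for lower bounds on a uniform rate. Our inputs have full support or lie on a sphere, whereas \cite{JR} combines biases with inputs in a cube. Sampled gradients are covered only in the limit of large batches (cf.\ Corollary~\ref{cor:sgd}). Networks which have both a wide first layer and several hidden layers remain open.

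The article is structured in the following way. Section~\ref{sec:basics} collects definitions and elementary tools. In Section~\ref{sec:approx} we construct the target functions and estimate their approximation error. Section~\ref{sec:opt} contains upper bounds for the optimization error and the two mechanisms which confine GD. In Section~\ref{sec:overall} we put these ingredients together to obtain lower bounds for the overall error.

\section{Basics on DNNs, input distributions, and random directions}\label{sec:basics}

In Subsection~\ref{sub:dnn} we describe the DNNs, which are those of \cite[Theorem 1.1]{JR}, and the optimization methods. Subsection~\ref{sub:band} deals with the input distributions; Lemma~\ref{lem:invisible} is a variant of an argument in \cite{ES}. Subsection~\ref{sub:random} contains the probabilistic lemma which is common to all our lower bounds.

We write $|\cdot|$ for the Euclidean norm, $\Sp$ for the unit sphere in $\R^d$, $\nu$ for the uniform distribution on $\Sp$, $P_U$ for the orthogonal projection onto a subspace $U$, and $[q]=\{1,\ldots,q\}$. The Fourier transform is $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}\dx x$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$, where $\mu$ is the input distribution under consideration.

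\subsection{DNNs and gradient methods}\label{sub:dnn}

\begin{definition}[DNNs, risks, and gradients]\label{def:dnn}
Let $\bfL\ge2$, $\bfl\in\N^{\bfL+1}$ satisfy $\bfl_0=d$ and $\bfl_\bfL=1$. We identify $\theta\in\R^\bfd$ with a list of matrices $W_i\in\R^{\bfl_i\times\bfl_{i-1}}$ and vectors $B_i\in\R^{\bfl_i}$, and we denote by $\V(\theta)\subseteq\R^d$ the span of the rows of $W_1$. With $T_i(y)=W_iy+B_i$, with $\fr(t)=\max\{t,0\}$ acting componentwise, and with $\clip(t)=\min\{\fr(t),1\}$ we set
\[
\scrN_\theta=\clip\circ\,T_\bfL\circ\fr\circ T_{\bfL-1}\circ\cdots\circ\fr\circ T_1 .
\]
We denote by $\partial_\theta\scrN_\theta(x)\in\R^\bfd$ the result of the formal chain rule with $\fr'=\one_{(0,\infty)}$ and $\clip'=\one_{(0,1)}$, and we define
\[
\cR_\cE(\theta)=\|\scrN_\theta-\cE\|^2,\qquad
\cG_\cE(\theta)=2\int(\scrN_\theta-\cE)\,\partial_\theta\scrN_\theta\,\dx\mu .
\]
The \emph{homogeneous} DNN $\scrH_\theta$ is obtained by deleting the biases $B_i$ and the function $\clip$. Its risk and its gradient are defined in the same way.
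\end{definition}

We need two observations. First, assume that $\V(\theta)\subseteq U$, so that $W_1x=W_1P_Ux$. Then $\scrN_\theta(x)$ and the entries of $\partial_\theta\scrN_\theta(x)$ outside the $W_1$-block are measurable functions of $P_Ux$ of at most linear growth, and
\begin{equation}\label{eq:structure}
\text{the $i$-th row of the $W_1$-block of }\partial_\theta\scrN_\theta(x)\text{ equals }D_i(P_Ux)\,x
\end{equation}
for a bounded measurable function $D_i$. The same is true for $\scrH_\theta$. In that case we also have $D_i(ty)=D_i(y)$ for $t>0$ and, since $\fr(t)=\fr'(t)t$,
\begin{equation}\label{eq:euler}
\scrH_\theta(x)=\textstyle\sum_iD_i(P_Ux)\,(W_1x)_i .
\end{equation}

Second, for a fixed pattern of active neurons, the input of each neuron of $\scrN_\theta$ is an affine function of $x$. Its constant term is a non-constant polynomial in $\theta$, because it contains the bias of that neuron. Let $Z\subseteq\R^\bfd$ be the set where one of these finitely many polynomials equals $0$ or $1$. This is a proper algebraic subset. If $\theta\notin Z$, then for Lebesgue almost every $x$ no neuron is at a kink, so that $\vartheta\mapsto\scrN_\vartheta(x)$ is a polynomial near $\theta$ with gradient $\partial_\vartheta\scrN_\vartheta(x)$. For the distributions in Theorem~\ref{theo:intro}, dominated convergence thus gives $\cG_\cE=\nabla\cR_\cE$ outside $Z$.

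\begin{definition}[Gradient span sequences]\label{def:span}
We call $(\theta_n)_{n\in\N_0}$ a \emph{gradient span sequence} for $\cE$ if it holds for all $n\in\N$ that
\[
\V(\theta_n)\subseteq\V(\theta_0)+\V(\cG_\cE(\theta_0))+\cdots+\V(\cG_\cE(\theta_{n-1})).
\]
\end{definition}

GD with arbitrary learning rates produces such a sequence, also with momentum or weight decay, and so do nonlinear conjugate gradient methods. Note that there is no condition on any parameter other than $W_1$.

\subsection{Band-limited input distributions}\label{sub:band}

\begin{definition}[Band-limited distributions]
We call a probability measure $\mu$ on $\R^d$ \emph{band-limited} if it has a rotation invariant Schwartz density $p$ such that $\hat p(\xi)=0$ for $|\xi|>1$. We denote by $p_1$ the one-dimensional marginal density and set $\varrho=p_1(0)$.
\end{definition}

\begin{lemma}\label{lem:marginal}
Let $d\ge3$. Then
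\begin{enumerate}[(i)]
\item every band-limited $\mu$ satisfies $0<\varrho\le1$, $p_1\le\varrho$ on $\R$, and $p_1\ge\varrho/2$ on $[-\frac12,\frac12]$, and
\item there exists a band-limited $\mu$ with $\varrho\ge1/(16\sqrt d)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:marginal}]
If $\bar p$ is the radial profile of $p$, then $p_1(t)$ is a positive multiple of $\int_{|t|}^\infty\bar p(s)(s^2-t^2)^{(d-3)/2}s\,\dx s$. Hence $p_1$ is maximal at zero. Since $\hat p_1$ is bounded by $1$ and supported in $[-1,1]$, we have $\varrho\le1/\pi$, and Bernstein's inequality gives $|p_1'|\le\varrho$. This proves (i).

For $F(\xi)=\fr(1-4|\xi|^2)$ one computes $\int|\nabla F|^2/\int F^2=2d(d+4)<9d^2$. By approximation there is a smooth real radial $F$, supported in the ball of radius $\frac12$, for which this quotient is at most $9d^2$. Then $p=\hat F^2/\int\hat F^2$ is band-limited, and Plancherel's theorem gives $\int t^2p_1(t)\,\dx t\le9d$. By Chebyshev's inequality, $\frac34\le\int_{-6\sqrt d}^{6\sqrt d}p_1\le12\sqrt d\,\varrho$.
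\end{proof}

\begin{lemma}\label{lem:invisible}
Let $\mu$ be band-limited, let $\delta>0$, and let $\psi\colon\R\to\R$ be continuous and integrable with an integrable Fourier transform which vanishes on $[-1/\delta,1/\delta]$. Let $\omega\in\Sp$ and a subspace $U\subseteq\R^d$ satisfy $\dist(\omega,U)>\delta$. Then it holds for every polynomial $Q$ and every measurable $G\colon U\to\R$ of at most linear growth that
\[
\int G(P_Ux)\,Q(x)\,\psi(\omega\cdot x)\,\mu(\dx x)=0 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:invisible}]
Consider the image of the finite signed measure $Q(x)\psi(\omega\cdot x)\mu(\dx x)$ under $P_U$. Its Fourier transform at $\xi\in U$ equals
\[
\frac1{2\pi}\int_\R\hat\psi(s)\,\widehat{Qp}(\xi-s\omega)\,\dx s .
\]
If $\hat\psi(s)\ne0$, then $|\xi-s\omega|\ge|s|\dist(\omega,U)>1$, and therefore $\widehat{Qp}(\xi-s\omega)=0$. Thus the image measure is zero. This proves the claim for bounded $G$, and dominated convergence gives the general case.
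\end{proof}

\subsection{Random directions}\label{sub:random}

\begin{lemma}\label{lem:cap}
Let $\delta>0$ and let $U\subseteq\R^d$ be a subspace with $\dim U\le m<d$. Then
\[
\nu(\{\omega\in\Sp\colon\dist(\omega,U)\le\delta\})\le2^{d/2}\delta^{d-m}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cap}]
We may assume that $U=\R^m\times\{0\}$. Let $B^n$ be the unit ball of $\R^n$. The cone with apex zero over the set in question is contained in $B^m\times\delta B^{d-m}$. Since $B^m\times B^{d-m}\subseteq\sqrt2B^d$, the claim follows by comparing volumes.
\end{proof}

\begin{lemma}\label{lem:closed}
Let $\omega_1,\ldots,\omega_q$ be independent with distribution $\nu$, and let $\pi_0,\ldots,\pi_{q-1}\ge0$. For every $J\subsetneq[q]$ let $S_J\subseteq\Sp$ be a set which depends only on $(\omega_j)_{j\in J}$, in a jointly measurable way, and which satisfies $\nu(S_J)\le\pi_{|J|}$. Call $J\subsetneq[q]$ \emph{closed} if $\omega_j\notin S_J$ for all $j\in[q]\setminus J$. Then the probability that there is no closed set is at most $q!\,\pi_0\pi_1\cdots\pi_{q-1}$.
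\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:closed}]
If no set is closed, then, starting from the empty set, we find an ordering $j_1,\ldots,j_q$ of $[q]$ with $\omega_{j_i}\in S_{\{j_1,\ldots,j_{i-1}\}}$ for all $i$. For a fixed ordering, the conditional probability of the $i$-th of these events given $\omega_{j_1},\ldots,\omega_{j_{i-1}}$ is at most $\pi_{i-1}$. It remains to sum over all orderings.
\end{proof}

\section{Analysis of the approximation error}\label{sec:approx}

In this section we construct target functions which are close to DNNs with small weights, but far from every DNN which misses one of $q$ hidden directions. Proposition~\ref{prop:target} does this for band-limited inputs by removing the low frequencies of a hat function. Proposition~\ref{prop:spheretarget} does it on the sphere. There we prescribe the correlation of the target with a single neuron by an explicit formula, which is essential in Subsection~\ref{sub:shallow}. The Fourier inversion of the cosine transform in Lemma~\ref{lem:cosine} is classical (cf., e.g., \cite{Koldobsky}); we give the proof because we need a particular estimate. For formula \eqref{eq:kernel} we refer to \cite{ChoSaul}.

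\subsection{Target functions for band-limited inputs}

\begin{setting}\label{set:deep}
Let $d,\bfL,c,\bfl,\bfd,q,\bfs$ be as in Theorem~\ref{theo:intro}, let $\mu$ be band-limited, and let $A\ge1$ and $r\in\{2,\infty\}$. We call $\cE$ \emph{admissible} if it is a $1$-Lipschitz function from $\R^d$ to $[0,1]$. Let $\cA_2(\cE)$ and $\cA_\infty(\cE)$ be the distance from $\cE$ to $\{\scrN_\theta\colon\theta\in[-c,c]^\bfd\}$ in $L^2(\mu)$ and in the uniform norm, respectively. Fix once and for all a real Schwartz function $\phi$ on $\R$ with $\hat\phi=1$ on $[-1,1]$, let
\[
\fC=\max\{1,\|\phi\|_{L^2(\R)},\sup|\phi|,\sup|\phi'|\},\qquad\kappa=\tfrac14(20\,\fC)^{-3},
\]
and let
\[
\eps_2(\delta)=\kappa A^{-3}q^{-4}\varrho^{1/2}\delta^{3/2},\qquad
\eps_\infty(\delta)=\kappa A^{-3}q^{-4}\varrho^{2}\delta^{3}.
\]
We call $\omega_1,\ldots,\omega_q\in\Sp$ \emph{$\delta$-separated} if $\dist(\omega_i,\R\omega_j)>\delta$ for all $i\ne j$.
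\end{setting}

In this setting we have
\begin{equation}\label{eq:sizes}
d\ge6,\qquad \bfl_1/5\le q\le\bfl_1\le d/2,\qquad \bfs\ge\max\{3,qd/4\}.
\end{equation}

\begin{prop}\label{prop:target}
Assume Setting~\ref{set:deep} and let $\delta\in(0,1)$. Then there is a function $\psi$ as in Lemma~\ref{lem:invisible} such that for all $\delta$-separated $\omega_1,\ldots,\omega_q$ the function
\begin{equation}\label{eq:target}
\cE(x)=\frac12+\frac1{2q}\sum_{j=1}^q\psi(\omega_j\cdot x)
\end{equation}
has the following properties:
\begin{enumerate}[(i)]
\item it is admissible and $\cA_r(\cE)\le\eps_r(\delta)/A$,
\item $\|\cE\|$ does not depend on $\omega_1,\ldots,\omega_q$, and
\item if $\theta\in\R^\bfd$ satisfies $\dist(\omega_j,\V(\theta))>\delta$ for some $j$, then $\|\scrN_\theta-\cE\|\ge\eps_r(\delta)$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:target}]
Let $\eta=(20\,\fC Aq)^{-2}$. Set $h=\eta\delta$ if $r=2$ and $h=\eta\varrho\delta^2$ if $r=\infty$. In both cases $h\le\eta\delta$ and $\eps:=\eps_r(\delta)=\varrho^{1/2}h^{3/2}/(4q)$. Define
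\[
\Lambda(t)=\fr(t)-2\fr(t-h)+\fr(t-2h),\qquad R=\Lambda*\bigl(\delta^{-1}\phi(\cdot/\delta)\bigr),\qquad\psi=\Lambda-R .
\]
The hat function $\Lambda$ is supported in $[0,2h]$ and satisfies $\int\Lambda=h^2$ and $\int\Lambda^2=2h^3/3$. Since $\hat\psi(s)=\hat\Lambda(s)(1-\hat\phi(\delta s))$, the function $\psi$ is as in Lemma~\ref{lem:invisible}. Young's inequality gives
\[
\sup|R|\le\fC h^2\delta^{-1},\qquad\sup|R'|\le\fC h^2\delta^{-2},\qquad\|R\|_{L^2(\R)}\le\fC h^2\delta^{-1/2}.
\]
In particular $|\psi|\le1$ and $\Lip(\psi)\le2$, so $\cE$ is admissible. Write $\Lambda_j,R_j,\psi_j$ for the compositions of $\Lambda,R,\psi$ with $x\mapsto\omega_j\cdot x$. Lemma~\ref{lem:marginal} shows that
\[
\|R_j\|\le\fC\eta^{1/2}\varrho^{1/2}h^{3/2}=\frac{\eps}{5A},\qquad
\|\Lambda_j\|\ge\Bigl(\frac{\varrho h^3}3\Bigr)^{1/2}=\frac{4q\eps}{\sqrt3},
\]
and hence $\|\psi_j\|\ge2q\eps$. If $r=\infty$, then also $\sup|R|\le\eps/(5A)$.

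For (i) it thus suffices to realize $\frac12+\frac1{2q}\sum_j\Lambda_j$ with parameters in $[-1,1]$. If $3q\le\bfl_1$, the first hidden layer computes $\fr(\omega_j\cdot x-ih)$ for $j\in[q]$ and $i\in\{0,1,2\}$. Otherwise $q\le\bfl_1$, $3q\le\bfl_2$, and $\bfL\ge3$. Then the first hidden layer computes $y_j=\fr(\omega_j\cdot x)$, and the second one computes $\fr(y_j-ih)=\fr(\omega_j\cdot x-ih)$. In both cases the next affine map forms the required combination. Its values lie in $[\frac12,1]$, so the remaining layers can pass it on unchanged.

By Lemma~\ref{lem:invisible} (applied with $U=\{0\}$ and $U=\R\omega_i$) the functions $1,\psi_1,\ldots,\psi_q$ are orthogonal. Together with rotation invariance this proves (ii). In the situation of (iii) the same lemma gives $\langle\scrN_\theta,\psi_j\rangle=0$. Therefore $\langle\cE-\scrN_\theta,\psi_j\rangle=\|\psi_j\|^2/(2q)$, and so $\|\cE-\scrN_\theta\|\ge\|\psi_j\|/(2q)\ge\eps$.
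\end{proof}

\subsection{Target functions on the sphere}

In this subsection $d\ge3$, and $C$ denotes constants which depend only on $d$. Let $\nu_+$ be the uniform distribution on the hemisphere $\{x\in\Sp\colon x_d>0\}$. Even functions have the same integral with respect to $\nu$ and $\nu_+$. For bounded measurable $f\colon\Sp\to\R$ and $w\in\R^d\setminus\{0\}$ let
\begin{equation}\label{eq:Phi}
\Phi[f](w)=\int f(x)\,\fr(w\cdot x)\,\nu(\dx x),\quad\text{so that}\quad
\nabla\Phi[f](w)=\int_{\{w\cdot x>0\}}f(x)\,x\,\nu(\dx x).
\end{equation}
If $\alpha\in[0,\pi]$ is the angle between $w$ and $w'$, then
\begin{equation}\label{eq:kernel}
\cK(w,w'):=\int\fr(w\cdot x)\,\fr(w'\cdot x)\,\nu(\dx x)=\frac{|w||w'|}{2\pi d}\bigl(\sin\alpha+(\pi-\alpha)\cos\alpha\bigr).
\end{equation}

\begin{lemma}\label{lem:cosine}
Let $u\in C^{d+3}(\R^d\setminus\{0\})$ be even and positively homogeneous of degree one. Then there is an even function $v\colon\Sp\to\R$, invariant under every orthogonal map which leaves $u$ invariant, such that $\Phi[v]=u$ and
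\[
\sup|v|+\Lip(v)\le C\,I(u),\qquad\text{where}\quad I(u)=\sum_{|\mathbf a|\le d+3}\int_{1/2\le|w|\le2}|\partial^{\mathbf a}u(w)|\,\dx w .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cosine}]
Choose $\zeta\in C_c^\infty((\frac12,2))$ with $\int_0^\infty\zeta(t)t^{-1}\dx t=1$, and let $u_0(w)=\zeta(|w|)u(w)$. Then $\hat u_0$ is real and even, and integration by parts gives
\begin{equation}\label{eq:decay}
|\hat u_0(y)|+|\nabla\hat u_0(y)|\le C\,I(u)\,(1+|y|)^{-d-3}.
\end{equation}
Since $u_0(0)=0$, we have $u_0(w)=(2\pi)^{-d}\int\hat u_0(y)(\cos(w\cdot y)-1)\,\dx y$. Homogeneity, Fubini's theorem, and the identity $\int_0^\infty(1-\cos(ts))t^{-2}\dx t=\frac\pi2|s|$ now yield
\[
u(w)=\int_0^\infty u_0(tw)\,t^{-2}\,\dx t=-\frac{\pi}{2}(2\pi)^{-d}\int\hat u_0(y)\,|w\cdot y|\,\dx y .
\]
In polar coordinates this says that $u=\Phi[v]$, where $v(x)$ is a constant multiple of $\int_0^\infty\hat u_0(tx)t^d\,\dx t$. This formula shows the invariance, and together with \eqref{eq:decay} it gives the estimate.
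\end{proof}

Fix a function $\chi\in C^{d+3}(\R)$ which consists of finitely many polynomial pieces, equals $1$ on $(-\infty,\frac14]$, and vanishes on $[1,\infty)$.

\begin{prop}\label{prop:spheretarget}
Let $q\in\N$ and $A\ge1$. Then there exist $\eta\in(0,\frac14]$ and $c_0>0$ with the following property. Let $\delta\in(0,1]$, $h=\eta\delta^6$, $\eps=c_0\delta^9$, and for every $j\in[q]$ let $(\omega_j,e_j)$ be an orthonormal pair and
\[
g_j(x)=\fr((\omega_j+he_j)\cdot x)+\fr((\omega_j-he_j)\cdot x)-2\fr(\omega_j\cdot x).
\]
Then there are even functions $f_j\colon\Sp\to\R$, where $f_j$ depends only on $(\delta,\omega_j,e_j)$ and is invariant under all orthogonal maps which fix $\omega_j$ and $e_j$, such that
\begin{enumerate}[(i)]
\item it holds for all $w\ne0$ that
\[
\Phi[f_j](w)=\chi\bigl(\delta^{-2}\dist(\omega_j,\R w)^2\bigr)\bigl[\cK(w,\omega_j+he_j)+\cK(w,\omega_j-he_j)-2\cK(w,\omega_j)\bigr],
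\]
\item for every $J\subseteq[q]$ the function $\cE_J=\frac1{4q}\sum_{j\in J}f_j$ is $1$-Lipschitz and bounded by $1$,
\item the functions $\cE=\cE_{[q]}$ and $g=\frac1{4q}\sum_{j=1}^qg_j$ satisfy $g\ge0$ and $\sup_\Sp|\cE-g|\le\eps/A$, and
\item if $\mu\in\{\nu,\nu_+\}$ and $F\in L^2(\mu)$ is orthogonal to some $f_j$, then $\|F-\cE\|\ge\eps$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:spheretarget}]
Fix $j$, write $(\omega,e)=(\omega_j,e_j)$, and let $s(w)=\dist(\omega,\R w)$ be the sine of the angle between $w$ and $\omega$. The square bracket in (i) is $\Phi[g_j](w)$. Let $w$ and $w'$ be linearly independent and let $P$ be the orthogonal projection onto $(\R w')^\perp$. Differentiating \eqref{eq:kernel} twice gives
\[
e\cdot\nabla^2_{w'}\cK(w,w')\,e=\frac1{2\pi d\,|w'|}\Bigl(|Pe|^2\,|Pw|+\frac{(e\cdot Pw)^2}{|Pw|}\Bigr).
\]
As a function of $Pw\ne0$ this expression is smooth and homogeneous of degree one. If $s(w)\ge\delta/2$ and $w'=\omega+te$ with $|t|\le h\le\delta/4$, then $|Pw|\ge|w|(s(w)-h)\ge|w|s(w)/2$. For such $w$ we have
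\[
\Phi[g_j](w)=\int_{-h}^h(h-|t|)\;e\cdot\nabla^2_{w'}\cK(w,\omega+te)\,e\;\dx t ,
\]
and hence $|\partial^{\mathbf a}\Phi[g_j](w)|\le Ch^2s(w)^{1-|\mathbf a|}$ whenever $\frac12\le|w|\le2$ and $|\mathbf a|\le d+3$.

On this annulus $s^2$ is smooth with $|\nabla s^2|\le Cs$. So the derivatives of $\chi(s^2/\delta^2)$ of order $i\in[d+3]$ are bounded by $C\delta^{-i}$ and supported in $\{\delta/2\le s\le\delta\}$. Therefore $u=(1-\chi(s^2/\delta^2))\,\Phi[g_j]$ satisfies
\[
|\partial^{\mathbf a}u|\le Ch^2s^{-d-2}\one_{\{s\ge\delta/2\}}
\]
on the annulus for all $|\mathbf a|\le d+3$. By Lemma~\ref{lem:cap} the part of the annulus where $s\le t$ has volume at most $Ct^{d-1}$. Summing over dyadic $t$ we obtain
\[
I(u)\le Ch^2\delta^{-3}=C\eta^{1/2}h^{3/2}.
\]
Next note that $g_j(x)=\fr(h|e\cdot x|-|\omega\cdot x|)$. Thus $g_j$ is even and nonnegative, $g_j\le h$ on $\Sp$, $\Lip(g_j)\le2$, and $u$ is even. Let $v_j$ be the function which Lemma~\ref{lem:cosine} associates with $u$, and let $f_j=g_j-v_j$. Then (i) and the invariance hold.

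We have $g_j\ge h/4$ on $\{|e\cdot x|\ge\frac12,\ |\omega\cdot x|\le\frac h4\}$, a set of measure at least $h/C$. So the number $G=\|g_j\|$, which depends neither on $j$ nor on $\mu\in\{\nu,\nu_+\}$, satisfies $G\ge c_1h^{3/2}$ with $c_1=c_1(d)\in(0,1]$. Set $\eps=c_1h^{3/2}/(32q)$, which defines $c_0$, and choose $\eta$ so small that $\sup|v_j|+\Lip(v_j)\le\eps/A$. This gives (ii) and (iii).

Finally, let $F$ be orthogonal to $f_j$. Since all $g_i$ are nonnegative, $\|g\|\le G/4$, and $G\ge32q\eps$, we have
\[
\langle g-F,f_j\rangle=\langle g,g_j\rangle-\langle g,v_j\rangle\ge\frac{G^2}{4q}-\frac{G\eps}4\ge\frac{G^2}{8q}.
\]
As $\|f_j\|\le2G$, it follows that $\|g-F\|\ge G/(16q)\ge2\eps$. Together with (iii) this proves (iv).
\end{proof}

\section{Analysis of the optimization error}\label{sec:opt}

Subsection~\ref{sub:upper} provides the two upper bounds with which our results are to be compared. Proposition~\ref{prop:guess} is the argument of \cite{BJK,JW}, and the greedy selection in Proposition~\ref{prop:N} is known from reduced basis methods (cf.\ \cite{DPW}). In Subsection~\ref{sub:inv} we show that the hidden ridges cannot pull the first layer out of a subspace. The symmetry part of this argument is familiar from teacher--student models (cf., e.g., \cite{Tian}). In Subsection~\ref{sub:length} we bound the length of descent paths by the method of Kurdyka \cite{Kurdyka} and D'Acunto \& Kurdyka \cite{DK}.

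\subsection{Upper bounds}\label{sub:upper}

\begin{prop}\label{prop:guess}
Item (i) of Theorem~\ref{theo:intro} holds.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:guess}]
By induction over the layers there is $C$ such that for $\theta,\vartheta\in[-c,c]^\bfd$ we have $|\scrN_\theta(x)-\scrN_\vartheta(x)|\le C(1+|x|)\|\theta-\vartheta\|_\infty$. So $\theta\mapsto\scrN_\theta\in L^2(\mu)$ is Lipschitz on the cube. Let $\vartheta$ attain $\cA_2(\cE)$. For $t\in[0,2c]$ the event $\|\Theta_{k,0}-\vartheta\|_\infty\le t$ has probability at least $(t/(2c))^\bfd$. Hence
\[
\E\Bigl[\min_{k\le K}\|\Theta_{k,0}-\vartheta\|_\infty\Bigr]\le\int_0^{\infty}e^{-K(t/(2c))^\bfd}\,\dx t\le2cK^{-1/\bfd},
\]
and the triangle inequality gives \eqref{eq:upper}.
\end{proof}

\begin{prop}\label{prop:N}
Assume Setting~\ref{set:deep}. Then there is $C\in\R$ such that for every $N\ge2$ there are $\vartheta_1,\ldots,\vartheta_N\in[-c,c]^\bfd$ and a measurable $\Psi\colon\R^N\to[-c,c]^\bfd$ such that, for every admissible $\cE$, the vector $\theta=\Psi(\cR_\cE(\vartheta_1),\ldots,\cR_\cE(\vartheta_N))$ satisfies
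\[
\|\scrN_\theta-\cE\|\le\cA_2(\cE)+CN^{-1/(4d)}.
\]
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:N}]
Let $b=\lfloor(N/2)^{1/d}\rfloor$ and $m=b^d$. The functions $\scrN_\theta$, $\theta\in[-c,c]^\bfd$, are bounded by $1$ and uniformly Lipschitz, and $\mu$ has a finite second moment. So they all lie within distance $t=Cb^{-1/2}$ of the $m$-dimensional space of step functions on a partition of $[-\sqrt b,\sqrt b]^d$ into $m$ equal cubes.

Select such DNNs one after another, each at distance more than $\sqrt{2t}$ from the span of its predecessors, for as long as possible. If $2m$ of them could be selected, their Gram determinant would exceed $(2t)^{2m}$. But the $m$ largest eigenvalues of the Gram matrix would have sum at most $2m$, and the other $m$ would have sum at most $2mt^2$. By the inequality of arithmetic and geometric means the determinant would be at most $2^m(2t^2)^m=(2t)^{2m}$. So the selection stops with fewer than $2m\le N$ functions.

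Let $\vartheta_1,\ldots,\vartheta_N$ consist of their parameters and of copies of $0$, and let $P$ be the orthogonal projection onto their span. The values $\cR_\cE(\vartheta_i)$ determine $\|\cE\|$ and $P\cE$, and hence $\|P\scrN_\theta-\cE\|$ for every $\theta$. On the cube this quantity differs from $\|\scrN_\theta-\cE\|$ by at most $\sqrt{2t}$. It suffices to let $\Psi$ minimize it over a sufficiently fine finite subset of the cube.
\end{proof}

\subsection{Invariant subspaces}\label{sub:inv}

\begin{lemma}\label{lem:invariant}
Let $J\subseteq[q]$ and a subspace $U\subseteq\R^d$ satisfy $\dist(\omega_j,U)>\delta$ for all $j\notin J$, and assume one of the following:
\begin{enumerate}[(a)]
\item $\cE$ is as in Proposition~\ref{prop:target}, and $\omega_j\in U$ for all $j\in J$;
\item $\cE$ is as in Proposition~\ref{prop:spheretarget}, $\mu=\nu$, the DNNs are homogeneous, and $\omega_j,e_j\in U$ for all $j\in J$.
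\end{enumerate}
Then every gradient span sequence for $\cE$ with $\V(\theta_0)\subseteq U$ satisfies $\V(\theta_n)\subseteq U$ for all $n$. In case (b) we also have $\langle\scrH_{\theta_n},f_j\rangle=0$ for all $n$ and all $j\notin J$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:invariant}]
Let $\V(\theta)\subseteq U$. By induction it suffices to prove that $\V(\cG_\cE(\theta))\subseteq U$. Let $z$ be a unit vector orthogonal to $U$. In view of \eqref{eq:structure} we have to show in case (a) that
\[
\int\bigl(\scrN_\theta(x)-\cE(x)\bigr)\,D_i(P_Ux)\,(z\cdot x)\,\mu(\dx x)=0,
\]
and in case (b) the same with $\scrH_\theta$. The reflection $x\mapsto x-2(z\cdot x)z$ changes the sign of $z\cdot x$. It preserves $\mu$, $P_Ux$, the DNN, constants, and the summands of $\cE$ with $j\in J$. So these terms contribute zero. In case (a) the summands with $j\notin J$ contribute zero by Lemma~\ref{lem:invisible}.

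Consider case (b) and let $j\notin J$. If $U=\{0\}$, then $D_i=0$ and $\scrH_\theta=0$. Otherwise, consider the image of the vector measure $f_j(x)\,x\,\nu(\dx x)$ under $x\mapsto P_Ux/|P_Ux|$. It has a bounded odd density on the unit sphere of $U$. By Proposition~\ref{prop:spheretarget}(i), $\Phi[f_j]$ vanishes near every $w\in U\setminus\{0\}$. So by \eqref{eq:Phi} this density has integral zero over every hemisphere. By Funk's theorem (cf., e.g., \cite[Section 3.4]{Groemer}), an odd function with this property vanishes almost everywhere. Hence
\[
\int f_j(x)\,D_i(P_Ux)\,x\,\nu(\dx x)=0 .
\]
This proves the first claim and, by \eqref{eq:euler}, the second one.
\end{proof}

\subsection{Lengths of descent paths}\label{sub:length}

By \emph{definable} we mean definable in the real field with restricted analytic functions, which is an o-minimal structure \cite{vdD86}. Semialgebraic functions and $\arccos\colon[-1,1]\to\R$ are definable, and definability is preserved by algebraic operations, composition, and differentiation. We use definable choice and $C^1$ cell decomposition (cf.\ \cite[Chapters 3, 6, and 7]{vdD98}).

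\begin{lemma}\label{lem:length}
Let $O\subseteq\R^n$ be open, let $\cD\subseteq O$ be compact and definable, and let $F_t\in C^1(O)$, $t\in T$, be such that $(t,y)\mapsto F_t(y)$ is definable. Then there is $\ell\in\R$, independent of $t$, which bounds the length of every polygonal path $y$ in $\cD$ whose arc length parametrization satisfies, away from the vertices,
\[
(F_t\circ y)'\le-\tfrac13|\nabla F_t(y)|<0 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:length}]
For $v\in F_t(\cD)$ let $m_t(v)$ be the minimum of $|\nabla F_t|$ on $\cD\cap\{F_t=v\}$. By definable choice there is a minimizer $\xi_t(v)$ which is definable in $(t,v)$. By cell decomposition there is $b\in\N$ such that, for every $t$, the set $F_t(\cD)$ is the disjoint union of finitely many points and of at most $b$ open intervals on which all coordinates of $\xi_t$ are $C^1$ and monotone. On these intervals, differentiating $F_t(\xi_t(v))=v$ gives $1\le m_t(v)|\xi_t'(v)|$. Hence
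\[
\int_{F_t(\cD)}\frac{\dx v}{m_t(v)}\le\int_{F_t(\cD)}|\xi_t'(v)|\,\dx v\le b\,n\operatorname{diam}(\cD).
\]
Along the path, $v=F_t(y)$ decreases strictly, with speed at least $m_t(v)/3$. So its length is at most $3bn\operatorname{diam}(\cD)$.
\end{proof}

\section{Overall error analysis}\label{sec:overall}

In this section we prove the lower bounds. In each proof we apply Lemma~\ref{lem:closed}, where $S_J$ is the set of directions which a run could detect if only the ridges with index in $J$ were present. We bound the measure of $S_J$ by symmetry in Subsection~\ref{sub:deep}, by length in Subsection~\ref{sub:shallow}, and by counting in Subsection~\ref{sub:oracle}. The two main results are Theorem~\ref{theo:deep} and Theorem~\ref{theo:shallow}. In Subsection~\ref{sub:sgd} we pass to gradients which are computed from samples.

\subsection{Overall error analysis for deep networks}\label{sub:deep}

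\begin{theorem}\label{theo:deep}
Assume Setting~\ref{set:deep}, let $K\in\N$, let $\Theta_{1,0},\ldots,\Theta_{K,0}$ be arbitrary random vectors in $\R^\bfd$, and let $\eps=\eps_r\bigl(\frac1{100}K^{-1/\bfs}\bigr)$. Then there exist an admissible $\cE$ with $\cA_r(\cE)\le\eps/A$ and an event of probability at least $0.99$ on which every gradient span sequence for $\cE$ with $\theta_0\in\{\Theta_{1,0},\ldots,\Theta_{K,0}\}$ satisfies
\[
\inf_{n\in\N_0}\|\scrN_{\theta_n}-\cE\|\ge\eps .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{theo:deep}]
Let $\delta=\frac1{100}K^{-1/\bfs}$, and let $\omega_1,\ldots,\omega_q$ be i.i.d.\ with distribution $\nu$ and independent of the initializations. For $k\in[K]$ and $J\subsetneq[q]$ let
\[
U_{k,J}=\V(\Theta_{k,0})+\spn\{\omega_j\colon j\in J\},\qquad
S_{k,J}=\{\omega\in\Sp\colon\dist(\omega,U_{k,J})\le\delta\}.
\]
Lemma~\ref{lem:cap} gives $\nu(S_{k,J})\le2^{d/2}\delta^{d-\bfl_1-|J|}$. Let $B$ be the event that for some $k$ there is no closed set with respect to $(S_{k,J})_J$. We apply Lemma~\ref{lem:closed} conditionally on the initializations. Using $q!\le2^{q^2}$ and \eqref{eq:sizes}, we obtain
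\[
\mathbb P(B)\le K\,q!\,2^{dq/2}\delta^\bfs\le K\,2^{dq}\delta^\bfs\le K(16\delta)^\bfs\le0.16^3 .
\]
By Lemma~\ref{lem:cap}, the probability that the directions are not $\delta$-separated is at most
\begin{equation}\label{eq:sep}
q^22^{d/2}\delta^{d-1}\le(4\delta)^{d-1}\le0.04^5 .
\end{equation}
The sum of these two bounds is less than $0.01$. By Fubini's theorem we can therefore fix $\delta$-separated directions for which $B$ has probability at most $0.01$. Let $\cE$ be the corresponding function from Proposition~\ref{prop:target}.

Outside $B$ there is for every $k$ a closed set $J\subsetneq[q]$. By Lemma~\ref{lem:invariant}, every gradient span sequence which starts at $\Theta_{k,0}$ satisfies $\V(\theta_n)\subseteq U_{k,J}$ for all $n$. Thus $\dist(\omega_j,\V(\theta_n))>\delta$ for $j\notin J$, and Proposition~\ref{prop:target}(iii) gives the claim.
\end{proof}

\begin{cor}\label{cor:sphere}
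Consider homogeneous DNNs with $\bfL\ge2$ and $3\le\bfl_1\le d/2$, let $\mu=\nu$, $A\ge1$, and $q=\lfloor\bfl_1/3\rfloor$. Then there is $c_*>0$ such that for all $K\in\N$ and all random initializations $\Theta_{1,0},\ldots,\Theta_{K,0}$ there is a $1$-Lipschitz $\cE\colon\Sp\to[-1,1]$ such that, with $\eps=c_*K^{-27/(qd)}$,
\begin{enumerate}[(i)]
\item some $\theta$ with entries in $[-1,1]$ satisfies $\sup_\Sp|\scrH_\theta-\cE|\le\eps/A$, and
\item with probability at least $0.99$, every gradient span sequence for $\cE$ which starts at one of the initializations satisfies $\inf_n\|\scrH_{\theta_n}-\cE\|\ge\eps$.
\end{enumerate}
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:sphere}]
Let $e_j$ be a unit vector orthogonal to $\omega_j$, chosen as a Borel function of $\omega_j$. In the preceding proof take $U_{k,J}=\V(\Theta_{k,0})+\spn\{\omega_j,e_j\colon j\in J\}$. Since $\sum_{i<q}(d-\bfl_1-2i)\ge qd/3$, we get $\mathbb P(B)\le K2^{dq}\delta^{qd/3}<0.01$ for $\delta=\frac1{100}K^{-3/(qd)}$. Fix directions for which $B$ has probability at most $0.01$, and let $\cE$ be as in Proposition~\ref{prop:spheretarget}. The nonnegative function $g$ is a homogeneous DNN with architecture $\bfl$, and its weights lie in $[-1,1]$ once the nonzero rows of $W_1$ are normalized. This proves (i). Item (ii) follows from Lemma~\ref{lem:invariant}(b) and Proposition~\ref{prop:spheretarget}(iv).
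\end{proof}

If $\cE$ is extended homogeneously, then replacing $\nu$ by the standard normal distribution only multiplies the risk by $d$. So Corollary~\ref{cor:sphere} also covers Gaussian inputs.

\subsection{Overall error analysis for shallow networks of arbitrary width}\label{sub:shallow}

If the width exceeds $d$, then the first-layer weights typically span $\R^d$ and Lemma~\ref{lem:invariant} is of no use. We show instead that each neuron travels along a curve whose length is bounded independently of the accuracy.

\begin{theorem}\label{theo:shallow}
Let $d,m,q\in\N$ satisfy $d\ge3$ and $3q\le m$, let $A,\beta\ge1$, $\mu\in\{\nu,\nu_+\}$, for $\theta=(w_i,a_i)_{i\in[m]}\in(\R^d\times\R)^m$ let
\[
\scrH_\theta(x)=\textstyle\sum_{i=1}^ma_i\,\fr(w_i\cdot x),
\]
and let $\cI=(\Sp\times[-\frac12,\frac12])^m$. Then there exist $\gamma_*,c_*>0$ with the following property. Let $K\in\N$, let $\Theta_{k,0}$, $k\in[K]$, be $\cI$-valued random variables, let $\gamma_{k,n}\in[0,\gamma_*]$, and let $\eps=c_*K^{-9/(q(d-2))}$. Then there is a $1$-Lipschitz $\cE\colon\Sp\to[-1,1]$ such that
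\begin{enumerate}[(i)]
\item some $\theta\in\cI$ with only $3q$ nonzero $a_i$ satisfies $\sup_\Sp|\scrH_\theta-\cE|\le\eps/A$, and
\item with probability at least $0.99$ the iterates $\Theta_{k,n}=\Theta_{k,n-1}-\gamma_{k,n}\cG_\cE(\Theta_{k,n-1})$ satisfy
\[
\min_{k\le K}\,\inf_{n<\tau_k}\|\scrH_{\Theta_{k,n}}-\cE\|\ge\eps,
\]
where $\tau_k\in\N\cup\{\infty\}$ is the first time at which $\max_i|w_i|>\beta$ in the $k$-th run.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{theo:shallow}]
We use the functions $f_j$ and $\cE_J$ from Proposition~\ref{prop:spheretarget}, where $e_j$ is a Borel function of $\omega_j$, and write $\cR_J=\cR_{\cE_J}$. No constant below depends on $\delta$, on the directions, or on $J$. Item (i) follows from Proposition~\ref{prop:spheretarget}(iii) after normalizing the weight vectors of $g$.

\emph{Step 1: the risks are smooth and definable.} On $O=\{\theta\colon w_i\ne0\text{ for all }i\}$ the function $\cR_J$ is $C^1$ with gradient $\cG_{\cE_J}$, that is,
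\begin{equation}\label{eq:grad}
\begin{split}
\partial_{a_i}\cR_J&=2\int(\scrH_\theta-\cE_J)(x)\,\fr(w_i\cdot x)\,\mu(\dx x),\\
\nabla_{w_i}\cR_J&=2a_i\int_{\{w_i\cdot x>0\}}(\scrH_\theta-\cE_J)(x)\,x\,\mu(\dx x).
\end{split}
\end{equation}
Let $\cD=\{\theta\colon\frac12\le|w_i|\le\beta+1,\ |a_i|\le\beta+1\text{ for all }i\}$. Two hemispheres whose poles form the angle $\alpha$ differ by a set of $\mu$-measure at most $2\alpha/\pi$, and $|\cE_J|\le1$. So there is a constant $L$ which bounds $\cR_J$, $|\nabla\cR_J|$, and the Lipschitz constant of $\nabla\cR_J$ on $\cD$. Set $\gamma_*=1/(8L)$.

Write $\mu=(1+\lambda\sgn x_d)\nu$ with $\lambda\in\{0,1\}$, and let $o=(0,\ldots,0,1)$ and $b_w(x)=|w\cdot x|/2$. Split $\fr(w\cdot x)=b_w(x)+(w\cdot x)/2$ into its even and its odd part. For even $f$ we have $\nabla\Phi[f](o)=\frac12\int f(x)\sgn(x_d)\,x\,\nu(\dx x)$. Hence
\begin{align}
\int f_j(x)\,\fr(w\cdot x)\,\mu(\dx x)&=\Phi[f_j](w)+\lambda\,w\cdot\nabla\Phi[f_j](o),\label{eq:hemi}\\
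\int\fr(w\cdot x)\,\fr(w'\cdot x)\,\mu(\dx x)&=\cK(w,w')+\lambda\,w\cdot\nabla\Phi[b_{w'}](o)+\lambda\,w'\cdot\nabla\Phi[b_w](o),\notag
\end{align}
where $\Phi[b_w]=\frac12(\cK(\cdot,w)+\cK(\cdot,-w))$. By \eqref{eq:kernel} and Proposition~\ref{prop:spheretarget}(i), the function $\cR_J(\theta)-\|\cE_J\|^2$ is therefore definable jointly in $\theta\in O$, $\delta$, and the pairs $(\omega_j,e_j)$. Let $\ell$ be a constant from Lemma~\ref{lem:length} which works for these finitely many families.

\emph{Step 2: each run detects few directions.} Fix $k$ and the value of $\Theta_{k,0}$. Let $\theta^J_n$ be the iterates for the target $\cE_J$, with first-layer weights $w^J_{i,n}$, and let $\tau^J$ be the corresponding exit time. We claim that $|w_i|^2-a_i^2\ge\frac12$ holds at $\theta_n^J$ for all $i$ and all finite $n\le\tau^J$.

At $n=0$ this quantity is at least $\frac34$. Assume that the claim holds up to some $n<\tau^J$. Then $2^{-1/2}\le|w_i|\le\beta$ and $|a_i|\le\beta$ at $\theta_n^J$. The next step has length at most $\frac18$, so the segment from $\theta^J_n$ to $\theta^J_{n+1}$ lies in $\cD$. On this segment $\nabla\cR_J$ differs from $z_n=\nabla\cR_J(\theta^J_n)$ by at most $|z_n|/2$. So, unless the step is trivial, the derivative of $\cR_J$ with respect to arc length is at most
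\begin{equation}\label{eq:angle}
-\tfrac12|z_n|\le-\tfrac13|\nabla\cR_J|<0 .
\end{equation}
In particular $\cR_J(\theta^J_n)-\cR_J(\theta^J_{n+1})\ge\gamma_{k,n+1}|z_n|^2/2$. By \eqref{eq:grad} we have $w_i\cdot\nabla_{w_i}\cR_J=a_i\partial_{a_i}\cR_J$. Therefore the step decreases $|w_i|^2-a_i^2$ by at most
\[
\gamma_{k,n+1}^2|z_n|^2\le2\gamma_*\bigl(\cR_J(\theta^J_n)-\cR_J(\theta^J_{n+1})\bigr).
\]
These amounts add up to at most $2\gamma_*L=\frac14$, which proves the claim.

By \eqref{eq:angle} and Lemma~\ref{lem:length}, the polygonal path through the iterates $\theta^J_n$, $n<\tau^J$, has length at most $\ell$. Along it, each $w_i/|w_i|$ traces a curve of length at most $2\ell$, which lies within distance $\delta$ of a set of at most $2\ell/\delta+1$ points of $\Sp$. For unit vectors we have $\dist(\omega,\R y)=\dist(y,\R\omega)$, which is $1$-Lipschitz in $y$. Hence, by Lemma~\ref{lem:cap}, the set
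\[
S_{k,J}=\bigl\{\omega\in\Sp\colon\dist(\omega,\R w)\le\delta\text{ for some }w\in\{o\}\cup\{w^J_{i,n}\colon i\in[m],\,n<\tau^J\}\bigr\}
\]
satisfies
\[
\nu(S_{k,J})\le\bigl(1+m(2\ell/\delta+1)\bigr)\,2^{d/2}(2\delta)^{d-1}\le C\delta^{d-2}.
\]

\emph{Step 3: conclusion.} Given the initializations, $S_{k,J}$ depends only on $(\omega_j)_{j\in J}$. Choose $\delta=c'K^{-1/(q(d-2))}$, with $c'\in(0,1]$ so small that $Kq!\,(C\delta^{d-2})^q\le0.01$. By Lemma~\ref{lem:closed} and Fubini's theorem we can fix the directions such that, with probability at least $0.99$, every $k$ has a closed set.

Let $J$ be closed for $k$ and let $j\notin J$. By Proposition~\ref{prop:spheretarget}(i), $\Phi[f_j]$ vanishes near $o$ and near every $w^J_{i,n}$ with $n<\tau^J$. By \eqref{eq:hemi} we get $\langle\scrH_\theta,f_j\rangle=0$ for all $\theta$ near $\theta^J_n$. Thus $\cR_\cE$ and $\cR_J$ have the same gradient at $\theta^J_n$. By induction, $\tau_k=\tau^J$ and $\Theta_{k,n}=\theta^J_n$ for $n<\tau_k$. Proposition~\ref{prop:spheretarget}(iv) now proves (ii) with $c_*=c_0(c')^9$.
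\end{proof}

The set $\cI$ has dimension $md$, so the proof of Proposition~\ref{prop:guess} gives the rate $K^{-1/(md)}$ for uniform guessing on $\cI$. For $q=\lfloor m/3\rfloor$ we have $q(d-2)\ge md/15$. The worst-case exponent of GD with arbitrarily many steps therefore lies between $1/(md)$ and $135/(md)$ for all $m,d\ge3$.

The case $\mu=\nu_+$ covers hidden neurons with biases. Indeed, central projection shows that, for positively homogeneous $F$ of degree one, $\int F^2\,\dx\nu_+$ is a constant multiple of
\[
\int_{\R^{d-1}}F(y,1)^2\,(1+|y|^2)^{-(d+2)/2}\,\dx y .
\]
The last coordinates of the $w_i$ then act as biases, and the inputs $y$ follow a Student distribution. For $d=3$ they lie in the plane.

\subsection{Overall error analysis for arbitrary first-order methods}\label{sub:oracle}

Coordinatewise adaptive methods such as Adam, and methods with injected noise, need not satisfy Definition~\ref{def:span}. The next result applies to them as well.

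\begin{theorem}\label{theo:oracle}
Assume Setting~\ref{set:deep}, let $K\in\N$, $N\in\N_0$, let $\Xi$ be a random element, let $\Psi_{k,n}$ be measurable maps, and for every admissible $\cE$ let
\[
\Theta_{k,n}=\Psi_{k,n}\bigl(\Xi,(\cR_\cE(\Theta_{k,i}),\cG_\cE(\Theta_{k,i}))_{i<n}\bigr)\in\R^\bfd,\qquad k\in[K],\ 0\le n\le N .
\]
Let
\[
\delta=\tfrac1{100}(N+1)^{-1/(d-\bfl_1)}K^{-1/(q(d-\bfl_1))}.
\]
Then there is an admissible $\cE$ with $\cA_r(\cE)\le\eps_r(\delta)/A$ such that $\min_{k,n}\|\scrN_{\Theta_{k,n}}-\cE\|\ge\eps_r(\delta)$ holds with probability at least $0.99$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{theo:oracle}]
Let $\psi$ be as in Proposition~\ref{prop:target}, and let $E$ be the common value of $\|\cE\|^2$ for $\delta$-separated directions. For $J\subsetneq[q]$ let $\cE_J$ be given by \eqref{eq:target} with the sum restricted to $J$. Let $\theta^J_{k,n}$ be the iterates which result if the method receives the pair
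\begin{equation}\label{eq:oracleJ}
\bigl(\|\scrN_\theta\|^2-2\langle\scrN_\theta,\cE_J\rangle+E,\ \cG_{\cE_J}(\theta)\bigr)
\end{equation}
in place of $(\cR_\cE(\theta),\cG_\cE(\theta))$. Let $S_{k,J}$ be the set of all $\omega\in\Sp$ with $\dist(\omega,\V(\theta^J_{k,n}))\le\delta$ for some $n\le N$.

Choose the directions i.i.d.\ with distribution $\nu$ and independent of $\Xi$. By Lemmas~\ref{lem:cap} and~\ref{lem:closed}, the probability that some $k$ has no closed set is at most
\[
Kq!\,\bigl((N+1)2^{d/2}\delta^{d-\bfl_1}\bigr)^q\le K(N+1)^q(4\delta)^{q(d-\bfl_1)}\le0.04^3 .
\]
By \eqref{eq:sep} and Fubini's theorem we can fix $\delta$-separated directions for which this probability is at most $0.01$.

Let $J$ be closed for $k$. By \eqref{eq:structure}, the observation preceding it, and Lemma~\ref{lem:invisible}, the pair \eqref{eq:oracleJ} equals $(\cR_\cE(\theta),\cG_\cE(\theta))$ at every $\theta=\theta^J_{k,n}$. By induction $\Theta_{k,n}=\theta^J_{k,n}$, and Proposition~\ref{prop:target}(iii) applies.
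\end{proof}

For $r=2$ and $A=4$ we conclude that the worst-case optimization error of every such method is at least a positive multiple of
\[
(N+1)^{-3/d}\,K^{-15/(d\,\bfl_1)} .
\]
Conversely, let each run start at a uniform initialization and then carry out the procedure of Proposition~\ref{prop:N}. By Propositions~\ref{prop:guess} and~\ref{prop:N} its optimization error is at most a multiple of
\[
\min\{(N+1)^{-1/(4d)},K^{-1/\bfd}\}\le(N+1)^{-1/(8d)}K^{-1/(2\bfd)} .
\]
If the first layer contains a fixed fraction of the parameters, the optimal rate is thus $N^{-\Theta(1/d)}K^{-\Theta(1/\bfd)}$. By Theorem~\ref{theo:deep}, GD does not attain the factor in $N$.

\subsection{Stochastic gradient descent with large batches}\label{sub:sgd}

\begin{cor}\label{cor:sgd}
Assume Setting~\ref{set:deep}, let $\Theta_{1,0},\ldots,\Theta_{K,0}$ have Lebesgue densities, and let $\cE$ and $\eps$ be as in Theorem~\ref{theo:deep}. For all $k,n$ let $(X^{k,n}_j)_{j\in\N}$ be i.i.d.\ with distribution $\mu$, and assume that the family of all these sequences, which may coincide, is independent of the initializations. For $M\in\N$ let $\Theta^M_{k,0}=\Theta_{k,0}$ and
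\[
\Theta^M_{k,n}=\Theta^M_{k,n-1}-\frac{\gamma_n}M\sum_{j=1}^M\Gamma(\Theta^M_{k,n-1},X^{k,n}_j),\qquad
\Gamma(\theta,x)=2(\scrN_\theta(x)-\cE(x))\,\partial_\theta\scrN_\theta(x).
\]
Then it holds for every $N\in\N$ and Lebesgue almost all $(\gamma_1,\ldots,\gamma_N)\in\R^N$ that
\[
\liminf_{M\to\infty}\E\Bigl[\min_{k\le K,\,n\le N}\|\scrN_{\Theta^M_{k,n}}-\cE\|\Bigr]\ge0.99\,\eps .
\]
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:sgd}]
Let $\Theta_{k,n}$ be the iterates with exact gradients, and let $Z$ be the algebraic set from Subsection~\ref{sub:dnn}. If $\theta\notin Z$, then $\theta-\gamma\cG_\cE(\theta)\in Z$ for at most finitely many $\gamma$. By Fubini's theorem, for almost all learning rates the iterates $\Theta_{k,n}$ almost surely avoid $Z$. We condition on such initializations.

For $\theta\notin Z$ and almost every $x$ the function $\Gamma(\cdot,x)$ is continuous at $\theta$, and on the unit ball around $\theta$ it is bounded by $C(1+|x|)$. By dominated convergence,
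\[
\lim_{i\to\infty}\int\sup_{|\vartheta-\theta|\le1/i}|\Gamma(\vartheta,x)-\Gamma(\theta,x)|\,\mu(\dx x)=0 .
\]
Apply the strong law of large numbers to these integrands and to $\Gamma(\theta,\cdot)$. It follows that, almost surely, $\frac1M\sum_{j\le M}\Gamma(\vartheta_M,X_j^{k,n})\to\cG_\cE(\theta)$ for all sequences $\vartheta_M\to\theta$. By induction on $n$ we get $\Theta^M_{k,n}\to\Theta_{k,n}$ almost surely. The claim now follows from the continuity of $\theta\mapsto\|\scrN_\theta-\cE\|$, Fatou's lemma, and Theorem~\ref{theo:deep}.
\end{proof}

In particular, consider an estimate for the expected overall $L^2$-error of this algorithm which has the same shape as those in \cite{JR}: a constant multiple of the uniform approximation error $\cA_\infty(\cE)$, plus an optimization term which depends neither on $\cE$ nor on $M$, plus a generalization term which vanishes as $M\to\infty$. Corollary~\ref{cor:sgd} (applied with $r=\infty$ and sufficiently large $A$) shows that, for every $N$ and almost all learning rates, the optimization term is at least $c_*K^{-3/\bfs}$, where $c_*>0$ depends neither on $K$, nor on $N$, nor on the learning rates.

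\end{document}
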